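\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\unu}{\underline{\nu}}
\newcommand{\oD}{\mathring\Delta}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Sharp long-time error bounds for the post-sampling reweighting of multimodal measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The relative weights of locally sampled modes can be computed by an exponentiated gradient descent in which the same $N$ samples per mode are used at every iteration. In a well-specified model with comparable tails, Monmarch\'e bounded the mean square sampling error after $m$ steps of size $\delta$ by $Le^{L\delta m}(N^{-1}+\delta^2)$, and suggested that a bound uniform in time should hold. We show that the worst case over initial conditions is exactly of order $\min(1,(\delta m)^2/N)$, so that uniformity in both the time and the initial condition fails in every non-trivial model of this class. For a given initial condition, the mean square error on the reweighted measure is $O(1/N)$ uniformly in time, and we find the optimal dependence on the smallest initial weight. The upper bounds allow for misspecified targets, degenerate minimizers on the boundary and linearly dependent components. When the optimal weights are positive, the uniform-in-time bound requires no comparison between the tails of the modes.
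\end{abstract}

\section{Introduction}

\paragraph{Reweighting the modes of a distribution.}
Suppose that the $K$ modes of a probability measure $\mu\propto e^{-U}$ on $\R^d$ have been located, and that a local sampler has produced in the $k$-th of them $N$ points with density $\nu_k$. In order to weight the modes, Monmarch\'e \cite{Mon} proposed to minimize the Kullback--Leibler divergence of $\pi(p)=\sum_kp_k\nu_k$ with respect to $\mu$ by an exponentiated gradient descent, each integral against $\nu_k$ being replaced by an average over the available points. These points are never renewed, so the errors made at successive iterations do not average out.

Write $p^m$ for the exact descent with step-size $\delta$ and $q^m$ for the empirical one, both started from a point $r$ of the simplex. The main theoretical result of \cite{Mon}, its Proposition~1, assumes that
\begin{equation}\label{eq:old-hyp}
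\mu=\pi(p^*)\,,\qquad C^{-1}e^{-a|x|^\alpha}\leqslant\nu_k(x)\leqslant Ce^{-a|x|^\alpha}\quad\text{for all }k,x,
\end{equation}
for some weights $p^*$, some $C,a>0$ and $\alpha\in(0,2]$. It provides a constant $L$ such that, for every $r$,
\begin{equation}\label{eq:old}
\E|p^m-q^m|^2\leqslant Le^{L\delta m}\big(N^{-1}+\delta^2\big)\,.
\end{equation}
This is informative only up to times $\delta m$ of order $\ln N$. It is suggested in \cite{Mon} that the dependence on $m$ could be removed. It is also pointed out there that \eqref{eq:old-hyp} fails for the separated modes for which the method is designed.

\paragraph{Our results and approach.}
Let $\Lambda(r)=1+\max\{\ln(1/r_k):r_k>0\}$, which is $1+\ln K$ for uniform weights. For $\delta\in(0,1]$ we prove the following.
\begin{enumerate}[(i)]
\item In every model satisfying \eqref{eq:old-hyp} whose densities are not all equal,
\begin{equation}\label{eq:sharp1}
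\sup_r\ \E|p^m-q^m|^2\ \asymp\ \min\Big(1,\frac{(\delta m)^2}{N}\Big)\,,
\end{equation}
where $\asymp$ means equality up to factors depending only on the model. In particular \eqref{eq:old} becomes false if the exponential factor is dropped (take $\delta=N^{-1/2}$ and $m=N$).
\item The only obstruction to a uniform bound on the reweighted measure comes from very small initial weights. In the same models, for all $\Lambda$ larger than a constant,
\begin{equation}\label{eq:sharp2}
\sup_{r:\,\Lambda(r)\leqslant\Lambda}\ \E\max_{j\leqslant m}\|\pi(p^j)-\pi(q^j)\|_{L^1}^2\ \asymp\ \min\Big(1,\frac{(\delta m)^2}{N},\frac{\Lambda^2}{N}\Big)\,.
\end{equation}
The same holds for the weights when the $\nu_k$ are linearly independent, and may fail otherwise.
\item The upper bounds extend to targets which are not mixtures of the $\nu_k$, with moment conditions in place of \eqref{eq:old-hyp}. If the optimal and initial weights are positive, the rate $1/N$ holds uniformly in time whatever the tails or supports of the modes. This covers all Gaussian mixtures, as well as disjoint supports.
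\end{enumerate}
The descent is not a contraction. It may stay for a long time near the faces of the simplex, and converge slowly to a minimizer on the boundary. Instead of looking for a contraction, we write the difference between two descents as a sequence of simultaneous relaxed projections onto hyperplanes whose normals belong to a fixed finite set. These projections are taken in a metric given by the Hessian of the objective. We show that this metric has bounded variation along trajectories, uniformly in $r$, and that such projections amplify the accumulated error by at most a constant factor.

\paragraph{Organization of the work.}
After a review of related results, Section~\ref{sec:method} fixes the setting. The statements above are Theorems~\ref{thm:upper}, \ref{thm:lower} and \ref{thm:tails} in Section~\ref{sec:analysis}. The upper bounds rest on a deterministic stability estimate, which is proved in Section~\ref{sec:stability}.

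\paragraph{Relation with other works.}
The descent is that of \cite{KW}, an instance of mirror descent \cite{BT}. For mixture weights, Daudel, Douc and Portier \cite{DDP} proved monotonicity and an $O(1/m)$ rate for the objective, and studied a stochastic version with new samples at each step. For fixed samples we know of no improvement of \eqref{eq:old}. General mirror descent can be very unstable: by \cite{VSSK}, an additive perturbation of the initial point may grow exponentially in $\delta m$, including on the simplex. A positive result close in spirit to ours is \cite{STG}, where subgradient flows of convex functions with finitely many linear pieces are shown to have bounded sensitivity to cumulative perturbations.

That successive projections onto finitely many affine subspaces remain bounded is a theorem of Aharoni, Duchet and Wajnryb \cite{ADW} and Meshulam \cite{Mes}; see \cite{BaT,RC} for recent extensions, including perturbed and averaged projections. Our Lemma~\ref{lem:proj} is a variant of it, which we prove in full because we need a variable metric. Bounding the length of a trajectory through a gradient inequality is the method of {\L}ojasiewicz \cite{Loj}. The influence of the boundary behavior of the entropy on rates of convergence, which we use in Lemma~\ref{lem:rate}, is analyzed in \cite{AIMM}.

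\section{The method}\label{sec:method}

\subsection{Prerequisite}

We are given probability densities $\nu_1,\dots,\nu_K$ on $\R^d$ and independent variables $X_{i,k}\sim\nu_k$, $1\leqslant i\leqslant N$. As in \cite[Section 3.1]{Mon}, the densities are known (see however Remark~\ref{rem:mcmc}). Set $\nu_+=\max_k\nu_k$ and $\nu_-=\min_k\nu_k$. Integrals in space are taken over $\{\nu_+>0\}$. We always assume that
\begin{equation}\label{eq:A0}
\int(U+\ln\nu_+)^2\,\nu_+<\infty\,,
\end{equation}
which says that the gradient estimator below has a finite variance at positive weights.

Let $\Delta$ be the simplex of probability vectors in $\R^K$, and $\oD$ the set of those with positive entries. The Euclidean, $\ell^1$ and $\ell^\infty$ norms are $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$, and $(\mathbf e_k)$ is the canonical basis. The letters $c,C$ denote positive constants which may change from line to line and never depend on $N$, $\delta$, $r$, the number of iterations or the size $\eps$ of a perturbation.

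\subsection{The optimization problem}

\paragraph{Parametrization.}
For $v\in\R^K$ set
\[
\pi(v)=\sum_kv_k\nu_k\,,\qquad \|v\|=\int|\pi(v)|\leqslant|v|_1\,.
\]
Let $E$ be the orthogonal complement of $\{v:\pi(v)=0\text{ a.e.}\}$ and $\Pi$ the orthogonal projection onto $E$. Then $\|v\|\asymp|\Pi v|$, and $E=\R^K$ when the densities are linearly independent. All vectors of the form $(\int f\nu_k)_k$ belong to $E$, in particular $(1,\dots,1)$. We write $b_{k\ell}=\Pi(\mathbf e_k-\mathbf e_\ell)$, so that $b_{k\ell}\cdot w=w_k-w_\ell$ for $w\in E$.

\paragraph{Objective function.}
Define
\[
J(p)=\int\big(U+\ln\pi(p)\big)\pi(p)\,,\qquad g_k(p)=\int\big(U+\ln\pi(p)\big)\nu_k\,,\qquad H_{k\ell}(p)=\int\frac{\nu_k\nu_\ell}{\pi(p)}\,.
\]
Up to additive constants, these are $\KL(\pi(p)|\mu)$, its gradient and its Hessian. By \eqref{eq:A0}, $J$ is continuous on $\Delta$ and $g$ is finite on $\oD$. Since $J$ is a strictly convex function of $\pi(p)$, all its minimizers give the same mixture. We fix one of them, $p^*$, and set $J^*=J(p^*)$. When $g(p)$ is finite, $J(p)=p\cdot g(p)$, and $J(q)-J(p)-g(p)\cdot(q-p)=\KL(\pi(q)|\pi(p))$ for $q\in\Delta$. The Pinsker, data processing and $\chi^2$ inequalities give
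\begin{equation}\label{eq:bregman}
\tfrac12\|q-p\|^2\leqslant J(q)-J(p)-g(p)\cdot(q-p)\leqslant\min\Big(\KL(q|p),\int\frac{\pi(q-p)^2}{\pi(p)}\Big)\,.
\end{equation}

We call \emph{regular} a set containing $p^*$ and of the form
\[
\D=\{p\in\Delta:\pi(p)\geqslant\unu\text{ a.e.}\}\,,\qquad\text{where }\unu\geqslant0\text{ and }\int\frac{\nu_+^3}{\unu^2}<\infty\,.
\]
Such a set is convex. Since $|\pi(v)|\leqslant C\|v\|\nu_+$, the functions $J$, $g$ and $H$ are bounded and Lipschitz for $\|\cdot\|$ on $\D$, and
\begin{equation}\label{eq:mean}
g(q)-g(p)=\Big(\int_0^1H\big(p+s(q-p)\big)\dd s\Big)\Pi(q-p)\,,\qquad p,q\in\D\,.
\end{equation}
We view $H(p)$ as an operator on $E$. By the Cauchy--Schwarz inequality $v\cdot H(p)v\geqslant\|v\|^2$, so there is $\lambda>0$ with $\lambda\leqslant H(p)\leqslant\lambda^{-1}$ on $\D$. Moreover
\begin{equation}\label{eq:fisher}
\sum_{k<\ell}p_kp_\ell\,b_{k\ell}b_{k\ell}^T\leqslant H(p)^{-1}\,,\qquad p\in\D\,.
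\end{equation}
Indeed, if $w=H(p)v$ and $h=\pi(v)/\pi(p)$, then $w_k=\int h\nu_k$, whence
\[
\sum_{k<\ell}p_kp_\ell(w_k-w_\ell)^2\leqslant\sum_kp_kw_k^2\leqslant\int h^2\pi(p)=w\cdot H(p)^{-1}w\,.
\]
Finally, since $p^*\in\D$, optimality and \eqref{eq:bregman} give
\begin{equation}\label{eq:kkt}
g_k(p^*)\geqslant J^*\quad\text{for all }k\,,\qquad J(p)-J^*\geqslant\tfrac12\|p-p^*\|^2\quad\text{for all }p\in\Delta\,.
\end{equation}

\paragraph{Optimization.}
Let $T_k(p,u)=p_ke^{u_k}/\sum_\ell p_\ell e^{u_\ell}$. The two descents of \cite{Mon} are given by $p^0=q^0=r$ and
\begin{equation}\label{eq:descents}
p^{m+1}=T\big(p^m,-\delta g(p^m)\big)\,,\quad q^{m+1}=T\big(q^m,-\delta G(q^m)\big)\,,\quad G_k(p)=\frac1N\sum_{i=1}^N\big(U+\ln\pi(p)\big)(X_{i,k})\,.
\end{equation}
Throughout, $\delta\in(0,1]$; for larger $\delta$ the bound \eqref{eq:old} is trivial. We have $T(T(p,u),v)=T(p,u+v)$, and $T(p,u)$ is unchanged if a constant is added to all entries of $u$. Since $\partial_sT_k(p,su)=\sum_\ell T_kT_\ell(u_k-u_\ell)$,
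\begin{equation}\label{eq:tilt}
\Pi\big(T(p,u)-p\big)=\sum_{k<\ell}a_{k\ell}(p,u)(u_k-u_\ell)b_{k\ell}\,,\qquad a_{k\ell}(p,u)=\int_0^1(T_kT_\ell)(p,su)\dd s\,,
\end{equation}
and
\begin{equation}\label{eq:tilt2}
e^{-2|u|_\infty}p_k\leqslant T_k(p,u)\leqslant e^{2|u|_\infty}p_k\,,\qquad|T(p,u)-p|_1\leqslant2\min\Big(|u|_\infty,\,e^{2|u|_\infty}\sum_kp_k|u_k|\Big)\,.
\end{equation}
For $p\in\oD$, $p'=T(p,-u)$ and $v\in\Delta$, a direct computation gives the three-point identity
\begin{equation}\label{eq:3pt}
u\cdot(p'-v)=\KL(v|p)-\KL(v|p')-\KL(p'|p)\,.
\end{equation}
By \eqref{eq:bregman}, $J(p')-J(v)\leqslant g(p)\cdot(p'-v)+\KL(p'|p)$. As in the usual analysis of relatively smooth functions \cite{BBT,LFN}, we deduce that, for $r\in\oD$ and $v\in\Delta$,
\begin{equation}\label{eq:descent}
\delta\big(J(p^{m+1})-J(v)\big)\leqslant\KL(v|p^m)-\KL(v|p^{m+1})\,.
\end{equation}
In particular $J(p^m)$ and $\KL(p^*|p^m)$ are non-increasing.

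\section{Analysis of the sampling error}\label{sec:analysis}

\subsection{Reduction to a deterministic problem}

Given a regular set $\D$ and $\eps>0$, an \emph{$\eps$-descent} is a sequence in $\oD$ of the form $q^{m+1}=T(q^m,-\delta G^m)$, where the vectors $G^m\in\R^K$ satisfy $|G^m-g(q^m)|_\infty\leqslant\eps$ whenever $q^m\in\D$. The errors are otherwise arbitrary.

\begin{proposition}\label{prop:det}
Let $\D$ be regular and $\rho>0$. There is a constant $C$ with the following property. Let $r\in\oD$ and $\delta\in(0,1]$ be such that the exact descent satisfies
\begin{equation}\label{eq:tube}
\{q\in\Delta:\|q-p^m\|\leqslant\rho\}\subset\D\qquad\text{for all }m\in\N\,.
\end{equation}
Then, for all $\eps>0$, every $\eps$-descent started from $r$ and all $m\geqslant1$,
\begin{equation}\label{eq:det}
|q^m-p^m|\leqslant C\eps\delta m\,,\qquad\|q^m-p^m\|\leqslant C\eps\Lambda(r)\,,\qquad\|p^m-p^*\|\leqslant\frac{C\Lambda(r)}{\delta m}\,.
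\end{equation}
\end{proposition}

This is proved in Section~\ref{sec:stability}. The samples enter only through the next lemma.

\begin{lemma}\label{lem:noise}
If $\D$ is regular, then $\eps_N:=\sup_{p\in\D}|G(p)-g(p)|_\infty$ satisfies $\E\eps_N^2\leqslant C/N$.
\end{lemma}

\begin{proof}
Fix $k$. Let $V=(\nu_\ell/\unu)_\ell$ and $\varphi(s)=\ln\max(s,1)$, so that $U+\ln\pi(p)=(U+\ln\unu)+\varphi(p\cdot V)$ on $\D$. Both $|V|$ and $U+\ln\unu$ are in $L^2(\nu_k)$, the latter by \eqref{eq:A0} and $0\leqslant\ln(\nu_+/\unu)\leqslant\nu_+/\unu$. The first term thus contributes a mean square error of at most $C/N$. The function $\varphi$ is $1$-Lipschitz and vanishes at $0$. With independent random signs $\varsigma_i$, symmetrization and the contraction principle \cite[Lemma 6.3 and Theorem 4.12]{LT}, each of which costs a factor $2$ in $L^2$ norm, give
\[
\E\sup_{p\in\D}\Big|\frac1N\sum_i\varphi\big(p\cdot V(X_{i,k})\big)-\int\varphi(p\cdot V)\nu_k\Big|^2\leqslant16\,\E\sup_{p\in\D}\Big|p\cdot\frac1N\sum_i\varsigma_iV(X_{i,k})\Big|^2\leqslant\frac{16}N\int|V|^2\nu_k\,.
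\]
It remains to sum over $k$.
\end{proof}

\subsection{Case with comparable tails}

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:A0} and
\begin{equation}\label{eq:A1}
\int\frac{\nu_+^3}{\nu_-^2}<\infty\,.
\end{equation}
There exists $L>0$ such that, for all $r\in\Delta$, $\delta\in(0,1]$ and $N,m\geqslant1$, the descents \eqref{eq:descents} satisfy
\begin{equation}\label{eq:upper}
\E\max_{j\leqslant m}|p^j-q^j|^2\leqslant L\frac{(\delta m)^2}N\,,\qquad\E\sup_{j\in\N}\|p^j-q^j\|^2\leqslant L\frac{\Lambda(r)^2}N\,.
\end{equation}
If $r\in\oD$, then also $\E\|q^m-p^*\|^2\leqslant L\Lambda(r)^2\big(N^{-1}+(\delta m)^{-2}\big)$. If the $\nu_k$ are linearly independent, $\|\cdot\|$ can be replaced by $|\cdot|$.
\end{theorem}

Under \eqref{eq:old-hyp}, the functions $\nu_+/\nu_-$ and $U+\ln\nu_+$ are bounded, so the theorem applies and improves \eqref{eq:old}. Unlike \eqref{eq:old-hyp}, condition \eqref{eq:A1} also holds for Gaussian densities with a common covariance and different means. Nothing is assumed on the position or uniqueness of $p^*$.

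\begin{proof}
By \eqref{eq:A1}, $\D=\Delta$ is regular, with $\unu=\nu_-$, and \eqref{eq:tube} is then automatic. If $r\in\oD$, the empirical descent is an $\eps$-descent for every $\eps>\eps_N$. The result follows from Proposition~\ref{prop:det} and Lemma~\ref{lem:noise}. If some entries of $r$ vanish, they remain zero along both descents, and we apply this argument to the family $(\nu_k)_{k:r_k>0}$. This family satisfies \eqref{eq:A1}, and also \eqref{eq:A0} because its maximum lies between $\nu_-$ and $\nu_+$. There are finitely many such families.
\end{proof}

We now show that \eqref{eq:upper} is optimal in every non-trivial model considered in \cite[Proposition~1]{Mon}.

\begin{theorem}\label{thm:lower}
Assume that $U=-\ln\pi(p^*)$, that $\nu_+/\nu_-$ is bounded and that the $\nu_k$ are not all equal. There exist $c,C>0$ such that, for all $\delta\in(0,1]$ and $m\geqslant1$, some $r\in\Delta$ with $\Lambda(r)\leqslant C(1+\delta m)$ satisfies
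\[
\E\|p^m-q^m\|^2\geqslant c\min\Big(1,\frac{(\delta m)^2}N\Big)\qquad\text{for all }N\geqslant1\,.
\]
\end{theorem}

The reason is that a very small weight grows at an exponential rate which is known only up to $N^{-1/2}$. The two descents therefore leave a vertex of the simplex at different times.

\begin{proof}
After relabeling, $\nu_1\neq\mu=\pi(p^*)$. The function $\psi=\ln(\nu_1/\mu)$ is bounded and $\int\psi\nu_1>0>\int\psi\mu$. Hence $\psi$ is not constant and, relabeling again, $\int\psi\nu_2<0$. Let $f(s)$ and $\hat f(s)$ be the values of $g_1-g_2$ and $G_1-G_2$ at $(1-s,s,0,\dots,0)$. Then $a:=f(0)>0$ and $B:=\sup|f'|<\infty$.

The variable $Y=\sqrt N(f(0)-\hat f(0))$ is centered, has a positive variance independent of $N$, and has a fourth moment bounded in $N$. By H\"older's inequality $\E Y_+=\frac12\E|Y|\geqslant c$, and the Paley--Zygmund inequality gives $c_0>0$ such that $\mathbb P(Y\geqslant2c_0)\geqslant2c_0$ for all $N$. Moreover $\hat f'(s)$ is a difference of empirical means of bounded variables, with expectation $f'(s)$, so that $\E\int_0^{s_0}|\hat f'-f'|\leqslant Cs_0/\sqrt N$. By Markov's inequality we can fix $s_0>0$, independent of $N$, such that $a/2\leqslant f\leqslant2a$ on $[0,s_0]$ and the event
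\[
\mathcal E=\big\{\hat f\leqslant f-c_0/\sqrt N\text{ on }[0,s_0]\big\}
\]
has probability at least $c_0$.

Parametrize the edge by $s(x)=1/(1+e^{-x})$, and note that $s(x),s'(x)\leqslant e^x$. The descents become
\[
x^{j+1}=x^j+\delta f(s(x^j))\,,\qquad\hat x^{j+1}=\hat x^j+\delta\hat f(s(\hat x^j))\,.
\]
Fix $b>0$ with $e^{-b}\leqslant s_0$ and $4Be^{-b}\leqslant a$. By the intermediate value theorem, every point of $(-\infty,-b]$ has a preimage in this interval under $x\mapsto x+\delta f(s(x))$. We can thus choose $x^0=\hat x^0$ such that $x^0\leqslant\dots\leqslant x^m=-b$. Then $x^0\geqslant-b-2a\delta m$, which gives the bound on $\Lambda(r)$. Also $x^j\leqslant-b-a\delta(m-j)/2$, so that $\sum_{j<m}\delta Be^{x^j}\leqslant2Be^{-b}/a\leqslant1/2$.

On $\mathcal E$, an induction shows that $D_j=x^j-\hat x^j$ is non-negative and satisfies
\[
D_{j+1}\geqslant\big(1-\delta Be^{x^j}\big)D_j+\frac{c_0\delta}{\sqrt N}\,,\qquad j<m\,.
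\]
The product of the factors $1-\delta Be^{x^j}$ is at least $1/2$, hence $D_m\geqslant c_0\delta m/(2\sqrt N)$. We conclude with $\|p^m-q^m\|=\|\mathbf e_1-\mathbf e_2\|\,\big(s(-b)-s(-b-D_m)\big)\geqslant c\min(1,D_m)$.
\end{proof}

Since the simplex is bounded, the two theorems give \eqref{eq:sharp1} and the upper bound in \eqref{eq:sharp2}. For the lower bound in \eqref{eq:sharp2}, let $C$ be as in Theorem~\ref{thm:lower} and $\Lambda\geqslant4C$. Apply that theorem at the iteration $j=\min(m,\lfloor(\Lambda/C-1)/\delta\rfloor)$, for which $C(1+\delta j)\leqslant\Lambda$ and $\delta j\geqslant\min(\delta m,\Lambda/(2C))$.

\begin{remark}[Linearly dependent densities]\label{rem:dependent}
In the second bound of \eqref{eq:upper}, one cannot always replace $\|\cdot\|$ by $|\cdot|$, even under \eqref{eq:old-hyp} and with uniform initial weights. On $\R$, let $\mu=\nu_1=\nu_2$ be the standard Gaussian density and $\nu_3(x)=(1+\frac12\operatorname{sign}x)\mu(x)$. With $\xi_k=\frac1N\sum_i\operatorname{sign}X_{i,k}$,
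\[
G_k(q)=\tfrac12\ln(1-q_3^2/4)+\xi_k\operatorname{artanh}(q_3/2)\,.
\]
Thus $q^m=T(r,-A_m\xi)$ with $A_m=\delta\sum_{j<m}\operatorname{artanh}(q_3^j/2)$. If $A_m$ were bounded, $q_3^m$ would be bounded away from zero, which is contradictory. So $A_m\to\infty$. The same argument with $\xi=(0,0,\frac12)$ gives $p^m\to(\frac12,\frac12,0)$. On the other hand $\min(q_1^m,q_2^m)\to0$ when $\xi_1\neq\xi_2$, which has probability at least $1/2$. Hence $\liminf_m\E|p^m-q^m|^2\geqslant1/8$ for all $N$ and $\delta$.
\end{remark}

\subsection{Case with arbitrary tails and supports}

We now drop \eqref{eq:A1}, so that $g$ and $H$ may be unbounded on the simplex.

\begin{theorem}\label{thm:tails}
Assume \eqref{eq:A0}, and that $\int\nu_k^3/\pi(p^*)^2<\infty$ for every $k$ such that $p_k^*=0$. For every $r_0>0$ there exists $L>0$ such that, for all $r\in\Delta$ with $\min_kr_k\geqslant r_0$, all $\delta\in(0,1]$ and $N,m\geqslant1$,
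\[
\E\sup_{j\in\N}\|p^j-q^j\|^2\leqslant\frac LN\,,\qquad\E\max_{j\leqslant m}|p^j-q^j|^2\leqslant L\frac{(\delta m)^2}N\,,\qquad\E\|q^m-p^*\|^2\leqslant\frac LN+\frac L{(\delta m)^2}\,.
\]
\end{theorem}

If $\mu$ is a mixture of the $\nu_k$ with positive weights, both assumptions hold for \emph{arbitrary} densities, since $U+\ln\nu_+$ is bounded. If the supports are disjoint, then $J(p)=\sum_kp_k(\ln p_k+W_k)$ for some constants $W_k$, so that $p^*\in\oD$ and only \eqref{eq:A0} is needed, whatever the target.

\begin{proof}
As $\KL(p^*|p^m)$ is non-increasing, $\sum_kp_k^*\ln(1/p_k^m)\leqslant\ln(1/r_0)$. Hence $p_k^m\geqslant r_0^{1/p_k^*}$ when $p_k^*>0$, and there is $\kappa\in(0,1)$, depending only on $r_0$ and $p^*$, such that $p^m\geqslant2\kappa p^*$ entrywise for all $m$. Take $\unu=\kappa\pi(p^*)$. The corresponding set $\D$ is regular, because $\nu_+^3\leqslant\sum_k\nu_k^3$ and $\nu_k^3/\pi(p^*)^2\leqslant\nu_k/(p_k^*)^2$ when $p_k^*>0$.

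Let us check \eqref{eq:tube}. The cone $\Pi(\R_+^K)$ is finitely generated, hence equal to $\{v\in E:h_i\cdot v\geqslant0\ \forall i\}$ for finitely many $h_i\in E$. Let $q\in\Delta$ with $\|q-p^m\|\leqslant\rho$. If $h_i\cdot p^*=0$, then $h_i\cdot(q-\kappa p^*)=h_i\cdot q\geqslant0$. Otherwise $h_i\cdot(q-\kappa p^*)\geqslant\kappa\,h_i\cdot p^*-C\rho\geqslant0$, for $\rho$ small enough in terms of $\kappa$. Therefore $\pi(q-\kappa p^*)=\pi(v)$ for some $v\in\R_+^K$, which shows that $q\in\D$. We conclude with Proposition~\ref{prop:det} and Lemma~\ref{lem:noise}.
\end{proof}

\begin{remark}[Markov chain samples and estimated densities]\label{rem:mcmc}
Suppose that $\nu_+/\unu$ is bounded, as is the case under \eqref{eq:old-hyp}, or in Theorem~\ref{thm:tails} when $p^*\in\oD$. Instead of independence, assume that $\E|\frac1N\sum_if(X_{i,k})-\int f\nu_k|^2\leqslant\frac\tau N\int f^2\nu_k$ for all $k$ and $f\in L^2(\nu_k)$, as for stationary reversible chains with a spectral gap. The upper bounds then hold with $N/\tau$ in place of $N$. Indeed, on a small convex open neighborhood $\mathcal O$ of $\D$ in $\R^K$, the function $p\mapsto\ln(\pi(p)/\nu_+)(x)$ and its derivatives up to order $K$ are bounded uniformly in $x$. The squared norm of $G-g$ in $W^{K,2}(\mathcal O)$ thus has expectation at most $C\tau/N$, and the Sobolev embedding replaces Lemma~\ref{lem:noise}.

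Similarly, using estimates $\tilde\nu_\ell$ in the definition of $G$, possibly built from the same samples, increases $\eps_N$ by at most $\max_k\frac1N\sum_i\max_\ell|\ln(\tilde\nu_\ell/\nu_\ell)(X_{i,k})|$. Proposition~\ref{prop:det} applies to this error as well.
\end{remark}

\section{Stability of the descent}\label{sec:stability}

In this section we fix a regular set $\D$ and prove Proposition~\ref{prop:det}. For a non-empty set $I$ of indices, let $\Delta_I$ be the face of vectors supported in $I$ and $J_I=\min_{\Delta_I}J$. The minimizers of $J$ on $\Delta_I$ form a polyhedron: they are the non-negative vectors supported in $I$ with a prescribed image under $\Pi$. By Hoffman's theorem \cite{Hof}, the distance from a point to a non-empty polyhedron is at most a constant times the violation of its defining constraints. Hence, for every $p\in\Delta$, there is a minimizer $p^I$ of $J$ on $\Delta_I$ such that
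\begin{equation}\label{eq:hoffman}
|p-p^I|\leqslant C\Big(\|p-p^I\|+\sum_{k\notin I}p_k\Big)\,.
\end{equation}

\subsection{Convergence of the exact descent}

The usual $O(1/m)$ rate for the objective gives only $O(m^{-1/2})$ for the distance to $p^*$. We need the following stronger bound, which is the third inequality of \eqref{eq:det}.

\begin{lemma}\label{lem:rate}
For $r\in\oD$ and $m\geqslant1$, $\|p^m-p^*\|\leqslant C\Lambda(r)/(\delta m)$.
\end{lemma}

\begin{proof}
Write $\Lambda=\Lambda(r)$ and $h_m=J(p^m)-J^*$. Let $D(p)$ be the infimum of $\KL(v|p)$ over the minimizers $v$ of $J$. Summing \eqref{eq:descent} and using that $h_m$ is non-increasing,
\begin{equation}\label{eq:restart}
\delta m\,h_m\leqslant D(r)\leqslant\Lambda\,,\qquad\delta m\,h_{2m}\leqslant D(p^m)\,.
\end{equation}
We claim that there is $\tau_0>0$ such that $D(p)\leqslant C\tau$ whenever $\tau:=\|p-p^*\|\leqslant\tau_0$. We may assume $0<\tau\leqslant1/K$. Let $I=\{k:p_k\geqslant\tau\}$. The face $\Delta_I$ contains a point at distance at most $C\tau$ from $p$, hence at $\|\cdot\|$-distance at most $C\tau$ from $p^*$. The faces are compact and finitely many, so for $\tau_0$ small this forces $\Delta_I$ to contain a global minimizer. Then $p^I$ is a global minimizer and $|p-p^I|\leqslant C\tau$ by \eqref{eq:hoffman}. The claim follows from
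\[
\KL(p^I|p)\leqslant\sum_{k\in I}\frac{(p_k^I-p_k)^2}{p_k}+\sum_{k\notin I}p_k\leqslant C\tau\,.
\]

Set $x_m=\delta m\sqrt{h_m}$ and $n=\lceil2\Lambda/(\tau_0^2\delta)\rceil$. For $m\leqslant n$, \eqref{eq:restart} gives $x_m\leqslant\sqrt{\delta m\Lambda}\leqslant C\Lambda$. For $m\geqslant n$, \eqref{eq:kkt} gives $\|p^m-p^*\|\leqslant\sqrt{2h_m}\leqslant\tau_0$, so the claim and \eqref{eq:restart} yield $x_{2m}^2\leqslant Cx_m$. By induction $x_{2^jn}\leqslant\max(C,x_n)$ for all $j$. Since $x_{m'}\leqslant2x_m$ for $m\leqslant m'\leqslant2m$, we get $x_m\leqslant C\Lambda$ for all $m$, and \eqref{eq:kkt} concludes.
\end{proof}

\subsection{Length of the trajectories}

\begin{lemma}\label{lem:length}
Let $\eps\in(0,1]$ and let $(q^m)$ be an $\eps$-descent with $q^m\in\D$ for $m<n$. Then
\[
\sum_{m<n}|q^{m+1}-q^m|\leqslant C(1+\eps\delta n)\,.
\]
\end{lemma}

The constant does not depend on the starting point, although the trajectory may pass arbitrarily close to the minimizers of several faces.

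\begin{proof}
For $p\in\D\cap\oD$, let $\gamma_k=g_k(p)-J(p)$ and $\sigma(p)^2=\sum_kp_k\gamma_k^2$. Note that $p\cdot\gamma=0$ and that $\sigma$ is bounded.

\emph{A gradient inequality.} We first show that
\begin{equation}\label{eq:loja}
\min_I|J(p)-J_I|\leqslant C\sigma(p)^{4/3}\,.
\end{equation}
Let $\tau=\sigma(p)^{2/3}$. If $\tau=0$, then $p$ is a minimizer. As $J$ is bounded, we may thus assume $0<\tau\leqslant1/(2K)$. For $I=\{k:p_k\geqslant\tau\}$,
\[
\sum_{k\in I}\gamma_k^2\leqslant\frac{\sigma^2}\tau=\tau^2\,,\qquad\sum_{k\notin I}p_k|\gamma_k|\leqslant\sigma\sqrt{K\tau}=\sqrt K\tau^2\,.
\]
By \eqref{eq:bregman} and \eqref{eq:hoffman},
\[
J(p)-J_I\leqslant\gamma\cdot(p-p^I)-\tfrac12\|p-p^I\|^2\leqslant\sqrt K\tau^2+C\tau\big(\|p-p^I\|+\tau\big)-\tfrac12\|p-p^I\|^2\leqslant C\tau^2\,.
\]
Conversely, let $p'$ be $p$ conditioned on $I$. Then $|p'-p|\leqslant C\tau$ and
\[
\gamma\cdot(p'-p)=-\frac{\sum_{k\notin I}p_k\gamma_k}{\sum_{k\in I}p_k}\leqslant2\sqrt K\tau^2\,.
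\]
Since $H(p)$ is bounded, \eqref{eq:bregman} gives $J_I\leqslant J(p')\leqslant J(p)+C\tau^2$. This proves \eqref{eq:loja}.

\emph{One step.} Fix $m<n$. Write $q=q^m$, $q'=q^{m+1}$, $\sigma_m=\sigma(q)$ and $s^2=\sum_kq_k(G_k^m-q\cdot G^m)^2$, so that $|s-\sigma_m|\leqslant\eps$. Since $G^m$ is bounded, \eqref{eq:tilt2} gives $|q'-q|_1\leqslant C\delta s$, and
\[
\KL(q|q')=\ln\sum_kq_ke^{-\delta(G_k^m-q\cdot G^m)}\geqslant c\delta^2s^2\,.
\]
Using \eqref{eq:bregman}, then \eqref{eq:3pt} with $v=q$, and $\delta\leqslant1$, we find $c_0,C_0>0$ such that
\begin{equation}\label{eq:onestep}
J(q')-J(q)\leqslant-\delta^{-1}\KL(q|q')+\eps|q'-q|_1\leqslant-2c_0\delta\sigma_m^2+C_0\delta\eps^2\,.
\end{equation}
For the exact descent, compare with \cite[Lemma 6]{DDP}.

\emph{Summation.} It suffices to bound $\sum_{m<n}\delta\sigma_m$. Let $\theta_0=\eps\sqrt{C_0/c_0}$. The steps with $\sigma_m<\theta_0$ contribute at most $C\eps\delta n$. For $\theta_0\leqslant\theta\leqslant\sup\sigma$, let $n_\theta$ be the number of $m<n$ with $\sigma_m\in[\theta,2\theta)$. At each of these steps, $J$ decreases by at least $c_0\delta\theta^2$. By \eqref{eq:loja}, the corresponding intervals $[J(q^m)-c_0\delta\theta^2,J(q^m)]$ all lie in a neighborhood $B_\theta$ of the finite set $\{J_I\}$ with Lebesgue measure at most $C\theta^{4/3}$.

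Consider the measure of $B_\theta\cap(-\infty,J(q^m)]$. It decreases by at least $c_0\delta\theta^2$ at each of these $n_\theta$ steps. By \eqref{eq:onestep}, it increases by at most $C_0\delta\eps^2$ at any other step. Therefore $c_0\delta\theta^2n_\theta\leqslant C\theta^{4/3}+C_0\eps^2\delta n$, that is,
\[
\delta\theta n_\theta\leqslant C\theta^{1/3}+C\eps^2\delta n/\theta\,.
\]
Summing over $\theta=2^j\theta_0\leqslant\sup\sigma$, $j\geqslant0$, gives the result.
\end{proof}

\subsection{Relaxed projections in a variable metric}

Here is the variant of the theorem of \cite{ADW,Mes} that we need. The coefficients $\alpha_i^m$ may be arbitrarily small, which is what allows the weights to approach the boundary.

\begin{lemma}\label{lem:proj}
Let $(b_i)$ be a finite family in a Euclidean space $E$ and $\lambda>0$. There is a constant $C$ with the following property. Let $\eta>0$ and suppose that, for $0\leqslant m<n$,
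\[
w^{m+1}=w^m-M_m\sum_i\alpha_i^m\big(b_i\cdot w^m+\zeta_i^m\big)b_i+f^m\,,
\]
where $w^m,f^m\in E$, $\alpha_i^m\geqslant0$, $|\zeta_i^m|\leqslant\eta$, and the $M_m$ are symmetric with
\begin{equation}\label{eq:step}
\lambda\leqslant M_m\leqslant\lambda^{-1}\,,\qquad\sum_i\alpha_i^mb_ib_i^T\leqslant\tfrac32M_m^{-1}\,.
\end{equation}
Then
\[
|w^n|\leqslant C\exp\Big(C\sum_{m=1}^{n-1}|M_m-M_{m-1}|\Big)\Big(|w^0|+\eta+\sum_{m<n}|f^m|\Big)\,.
\]
\end{lemma}

\begin{proof}
By scaling we take $\eta=1$. We discard the $b_i$ which vanish, and then \eqref{eq:step} implies $\alpha_i^m\leqslant C$. Let $\mathcal F$ be the finite family consisting of $E$ and of all intersections of hyperplanes $b_i^\perp$. For $\lambda\leqslant M\leqslant\lambda^{-1}$, let $|w|_M^2=w\cdot M^{-1}w$, and let $P_F$ be the orthogonal projection onto $F$ for this norm. With numbers $0=R_0<R_1<\dots<R_{\dim E}$ to be chosen, define
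\[
\Psi_M(w)^2=\max_{F\in\mathcal F}\big(|P_Fw|_M^2+R_{\operatorname{codim}F}\big)\,.
\]
The function $\Psi_M$ is $C$-Lipschitz and $c|w|\leqslant\Psi_M(w)\leqslant C(1+|w|)$. Moreover $|P_Fw|_M^2$ is the maximum over $v\in F$ of $(2w-v)\cdot M^{-1}v$, attained at a point with $|v|\leqslant C|w|$. It follows that $\Psi_{M'}\leqslant(1+C|M'-M|)\Psi_M$. It is thus enough to choose the $R_j$, depending only on $(b_i)$ and $\lambda$, so that
\begin{equation}\label{eq:lyap}
\Psi_M(w')\leqslant\Psi_M(w)\qquad\text{for }w'=w-M\sum_i\alpha_iy_ib_i\,,\quad y_i=b_i\cdot w+\zeta_i\,,
\end{equation}
whenever $M,\alpha,\zeta$ satisfy the assumptions. In the rest of the proof, constants do not depend on the $R_j$.

For a set $S$ of indices let $v_S=M\sum_{i\in S}\alpha_iy_ib_i$. Since $|v_S|_M^2=\sum_{i\in S}\alpha_iy_i\,b_i\cdot v_S$, the Cauchy--Schwarz inequality and \eqref{eq:step} give
\begin{equation}\label{eq:vS}
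|v_S|_M^2\leqslant\tfrac32\sum_{i\in S}\alpha_iy_i^2\,.
\end{equation}
With $Q=\sum_i\alpha_iy_i^2$, we deduce that, for some constant $C_0$,
\[
|w'|_M^2\leqslant|w|_M^2-2\sum_i\alpha_iy_i(y_i-\zeta_i)+\tfrac32Q\leqslant|w|_M^2-\tfrac14Q+C_0\,.
\]
Let $F$ attain the maximum in $\Psi_M(w')$, and let $j$ be its codimension. If $Q\geqslant4(C_0+R_j)$, then $\Psi_M(w')^2\leqslant|w'|_M^2+R_j\leqslant|w|_M^2$, and \eqref{eq:lyap} holds.

Otherwise $|w'-w|_M\leqslant C\sqrt{1+R_j}$ by \eqref{eq:vS}. Comparing $F$ with $E$ in the maximum gives $|w'-P_Fw'|_M^2\leqslant R_j$. Hence $|w-P_Fw|_M\leqslant C\sqrt{1+R_j}$, and the numbers $x_i=b_i\cdot P_Fw$ satisfy
\[
|y_i-x_i|\leqslant C\sqrt{1+R_j}\,.
\]
Let $S=\{i:F\not\subset b_i^\perp\}$. For $i\in S$, the space $F'=F\cap b_i^\perp$ belongs to $\mathcal F$ and has codimension $j+1$. The distance from any $v\in F$ to $F'$ is at most $C|b_i\cdot v|$. Comparing $F$ with $F'$ in the maximum,
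\[
R_{j+1}-R_j\leqslant|P_Fw'|_M^2-|P_{F'}w'|_M^2=|P_Fw'-P_{F'}P_Fw'|_M^2\leqslant C|b_i\cdot P_Fw'|^2\,.
\]
Thus $|x_i|\geqslant c\sqrt{R_{j+1}-R_j}-C\sqrt{1+R_j}$. We take $R_{j+1}=A(1+R_j)$ with $A$ so large that these estimates imply $|y_i-x_i|\leqslant|x_i|/3$. Then $\frac32y_i^2\leqslant2x_iy_i$ for all $i\in S$.

For $i\notin S$, the vector $Mb_i$ is orthogonal to $F$ for $|\cdot|_M$. So $P_Fw'=P_Fw-P_Fv_S$ and, by \eqref{eq:vS},
\[
|P_Fw'|_M^2\leqslant|P_Fw|_M^2-\sum_{i\in S}\alpha_i\big(2x_iy_i-\tfrac32y_i^2\big)\leqslant|P_Fw|_M^2\,.
\]
Adding $R_j$ gives \eqref{eq:lyap}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:det}}

It remains to prove the first two inequalities of \eqref{eq:det}. We apply Lemma~\ref{lem:proj} twice: first to the logarithms of the weights, then to the weights themselves. Write $\Lambda=\Lambda(r)$.

If $\eps>1$, the second inequality is trivial. In that case both sequences make steps of size at most $C\eps\delta$ from points of $\D$, so the first inequality holds up to and including the first index $j$ with $q^j\notin\D$. If there is such an index, then $\rho\leqslant C\eps\delta j$ by \eqref{eq:tube}, and the inequality is trivial afterwards. From now on $\eps\leqslant1$.

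\paragraph{Step 1: linear growth.}
We have $q^m=T(p^m,u^m)$ with $u^m=w^m+z^m$, where
\[
w^m=-\delta\sum_{j<m}\big(g(q^j)-g(p^j)\big)\in E\,,\qquad z^m=-\delta\sum_{j<m}\big(G^j-g(q^j)\big)\,.
\]
Fix $\beta_0>0$ with $2\beta_0\leqslant\rho$ and $e^{6\beta_0}\leqslant3/2$. Let $n\geqslant1$ be such that $\eps\delta n\leqslant1$ and $|u^m|_\infty\leqslant\beta_0$ for all $m<n$. By \eqref{eq:tilt2} and \eqref{eq:tube}, $q^m\in\D$ for $m<n$, so that $|z^m|_\infty\leqslant\eps\delta n$ for $m\leqslant n$. For $m<n$, let $M_m$ be the average of $H$ on the segment $[p^m,q^m]$. By \eqref{eq:mean} and \eqref{eq:tilt},
\[
w^{m+1}=w^m-M_m\sum_{k<\ell}\delta\,a_{k\ell}(p^m,u^m)\big(b_{k\ell}\cdot w^m+z_k^m-z_\ell^m\big)b_{k\ell}\,.
\]
By \eqref{eq:tilt2}, $a_{k\ell}(p^m,u^m)\leqslant e^{4\beta_0}p_k^mp_\ell^m$ and $M_m\leqslant e^{2\beta_0}H(p^m)$. Together with \eqref{eq:fisher}, this gives \eqref{eq:step}. As $H$ is Lipschitz on $\D$, Lemma~\ref{lem:length} applied to both sequences gives $\sum_{m=1}^{n-1}|M_m-M_{m-1}|\leqslant C$. Lemma~\ref{lem:proj} with $\eta=2\eps\delta n$ then yields $|u^n|_\infty\leqslant C_1\eps\delta n$ for some constant $C_1$.

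Set $c_1=\min(1,\beta_0/C_1)$ and $n_1=\lfloor c_1/(\eps\delta)\rfloor$. By induction,
\begin{equation}\label{eq:u}
|u^m|_\infty\leqslant C_1\eps\delta m\leqslant\beta_0\qquad\text{for all }m\leqslant n_1\,.
\end{equation}
With \eqref{eq:tilt2}, this gives the first inequality of \eqref{eq:det} for $m\leqslant n_1$. For $m>n_1$ it is trivial, since $\eps\delta m>c_1$.

\paragraph{Step 2: localization.}
Let $\beta\in(0,\rho]$ be a small constant, to be fixed below. The constants $C$ do not depend on it, whereas constants $C_\beta$ may. By Lemma~\ref{lem:rate} there is $n_0\geqslant1$ with $\delta n_0\leqslant C_\beta\Lambda$ such that $\|p^m-p^*\|\leqslant\beta$ for $m\geqslant n_0$. For $m\leqslant n_0$, the second inequality of \eqref{eq:det} follows from the first. It is also trivial if $\eps\Lambda$ is larger than a constant. We may therefore assume $\eps\Lambda$ small in terms of $\beta$. In particular $\eps\leqslant\beta$, $n_1\geqslant n_0$ and $\delta n_1\geqslant c_1/(2\eps)$.

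We compare $q^m$ with the stopped sequence $\bar p^m=p^{m\wedge n_1}$. Set $M=H(p^*)$ and $v^m=M\Pi(q^m-\bar p^m)$, so that $|v^m|\asymp\|q^m-\bar p^m\|$. Let $n\geqslant n_0$ be such that
\begin{equation}\label{eq:induction}
\|q^m-\bar p^m\|\leqslant\beta\qquad\text{for }n_0\leqslant m<n\,.
\end{equation}
For such $m$ we have $q^m\in\D$ and $\|q^m-p^*\|\leqslant2\beta$, hence $|G^m-g(p^*)|_\infty\leqslant C\beta$ and $|q^m\cdot G^m-J^*|\leqslant C\beta$. We draw two consequences.

First, let $\mathcal A=\{k:g_k(p^*)=J^*\}$. By \eqref{eq:kkt} there is $\omega>0$ with $g_k(p^*)\geqslant J^*+2\omega$ for $k\notin\mathcal A$. Jensen's inequality gives $q_k^{m+1}\leqslant q_k^m\exp(-\delta(G_k^m-q^m\cdot G^m))$. For $\beta$ small, it follows that
\begin{equation}\label{eq:inactive}
q_k^m\leqslant e^{-\omega\delta(m-n_0)}\,,\qquad k\notin\mathcal A\,,\quad n_0\leqslant m<n\,.
\end{equation}

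Second, by \eqref{eq:kkt} and since $g(p^*)\in E$,
\[
\sum_kq_k^m|G_k^m-J^*|\leqslant g(p^*)\cdot(q^m-p^*)+C\beta\leqslant C\beta\,.
\]
By \eqref{eq:tilt2}, the coefficients $a_{k\ell}^m:=a_{k\ell}(q^m,-\delta G^m)$ thus satisfy $|a_{k\ell}^m-q_k^mq_\ell^m|\leqslant C\beta$, as well as $0<a_{k\ell}^m\leqslant Cq_k^mq_\ell^m$. For $\beta$ small, \eqref{eq:fisher} and the Lipschitz continuity of $H$ give
\begin{equation}\label{eq:step2}
\sum_{k<\ell}\delta\,a_{k\ell}^mb_{k\ell}b_{k\ell}^T\leqslant H(q^m)^{-1}+C\beta\leqslant\tfrac32M^{-1}\,.
\end{equation}

\paragraph{Step 3: the uniform bound.}
Let $\bar g^m=g(\bar p^m)$. Set $\bar a_{k\ell}^m=a_{k\ell}(p^m,-\delta\bar g^m)$ if $m<n_1$, and $\bar a_{k\ell}^m=0$ otherwise. Applying \eqref{eq:tilt} to one step of each sequence, we obtain for $n_0\leqslant m<n$
\begin{equation}\label{eq:v}
v^{m+1}=v^m-M\sum_{k<\ell}\delta\,a_{k\ell}^m\big(b_{k\ell}\cdot v^m+\chi_k^m-\chi_\ell^m+\xi_{k\ell}^m\big)b_{k\ell}\,,
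\end{equation}
where
\[
\chi^m=G^m-\bar g^m-v^m\,,\qquad\xi_{k\ell}^m=\Big(1-\frac{\bar a_{k\ell}^m}{a_{k\ell}^m}\Big)\big(\bar g_k^m-\bar g_\ell^m\big)\,.
\]
By \eqref{eq:mean}, $|\chi^m|_\infty\leqslant\eps+C\beta|v^m|$. We also claim that
\begin{equation}\label{eq:ratio}
\big|1-\bar a_{k\ell}^m/a_{k\ell}^m\big|\leqslant C\eps\delta(m\wedge n_1)\,.
\end{equation}
For $m\geqslant n_1$ this follows from $\eps\delta n_1\geqslant c_1/2$. For $m<n_1$ it follows from \eqref{eq:u}, \eqref{eq:tilt2} and the identity
\[
T(q^m,-s\delta G^m)=T\big(T(p^m,-s\delta\bar g^m),\,(1-s)u^m+su^{m+1}\big)\,,\qquad s\in[0,1]\,.
\]

If $k,\ell\in\mathcal A$, the growth in \eqref{eq:ratio} is compensated by Lemma~\ref{lem:rate}:
\[
|\bar g_k^m-\bar g_\ell^m|\leqslant C\|\bar p^m-p^*\|\leqslant\frac{C\Lambda}{\delta(m\wedge n_1)}\,,\qquad\text{so that}\qquad|\xi_{k\ell}^m|\leqslant C\eps\Lambda\,.
\]
We collect the contributions of the other $\xi_{k\ell}^m$ to \eqref{eq:v} in a remainder $f^m$. By \eqref{eq:inactive} and \eqref{eq:ratio},
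\[
\sum_{n_0\leqslant m<n}|f^m|\leqslant C\sum_{m\geqslant n_0}\delta e^{-\omega\delta(m-n_0)}\eps\delta m\leqslant C\eps(1+\delta n_0)\leqslant C_\beta\eps\Lambda\,.
\]
Moreover $|v^{n_0}|\leqslant C_\beta\eps\Lambda$ by Step~1. Thanks to \eqref{eq:step2}, Lemma~\ref{lem:proj} applies to \eqref{eq:v} from time $n_0$, with the constant matrix $M$. It gives
\[
\max_{n_0\leqslant m\leqslant n}|v^m|\leqslant C_\beta\eps\Lambda+C\beta\max_{n_0\leqslant m\leqslant n}|v^m|\,.
\]
We now fix $\beta$ so small that the requirements of Step~2 hold and $C\beta\leqslant1/2$. Then $\|q^n-\bar p^n\|\leqslant C_\beta\eps\Lambda$, which is at most $\beta$ for $\eps\Lambda$ small. So \eqref{eq:induction} propagates from $n$ to $n+1$. As it is empty for $n=n_0$, the bound $\|q^n-\bar p^n\|\leqslant C_\beta\eps\Lambda$ holds for all $n\geqslant n_0$. Finally $\bar p^n=p^n$ for $n\leqslant n_1$, while for $n>n_1$ Lemma~\ref{lem:rate} gives $\|p^n-\bar p^n\|\leqslant C\Lambda/(\delta n_1)\leqslant C\eps\Lambda$. This proves the second inequality of \eqref{eq:det}. \qed

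\section{Conclusion}

Using the same samples at every iteration does not degrade the Monte Carlo rate of the reweighted measure, however long the descent is run. In the setting of \cite[Proposition~1]{Mon}, the estimates \eqref{eq:sharp1} and \eqref{eq:sharp2} give the exact worst-case dependence of the error on the sample size, the step-size, the number of iterations and the smallest initial weight. Theorem~\ref{thm:tails} extends the uniform bound to the separated modes which motivate the method.

Two quantitative questions are left open. Our constants depend on the model, in particular on $K$ and on how close the densities are to being linearly dependent, and we have not made them explicit. Also, without the moment condition \eqref{eq:A1}, we have not determined the optimal dependence on the initial weights.

\end{document}
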